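# Stochastic Kriging with Biased Sample Estimates under General and Growing Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When stochastic kriging is fitted to biased simulation estimates, the budget at each design point must be divided between long runs, which reduce the bias, and replications, which are needed to estimate the intrinsic variances. Chen and Kim [2014] derived allocation rules for two stylized designs from a Taylor approximation of the mean squared error (MSE). We minimize the exact MSE for general designs, trends and covariance functions, and we let the design change with the budget. This yields the optimal allocation, including its leading constants, in one-level and two-level simulation. For fixed designs the results prove and sharpen the earlier rules. For growing designs they give different exponents, and the familiar cube-root rule for the inner sample size can lose a power of the budget in MSE.

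**Keywords:** Stochastic kriging; Optimal budget allocation; Nested simulation; Estimated weights; Space-filling designs

## 1 Introduction

Many simulation outputs, such as sample quantiles and steady-state averages, are biased at every finite sample size. Suppose that a budget $N$ is available at each of $k$ design points. One long run would minimize the bias, but stochastic kriging [Ankenman et al., 2010] estimates the intrinsic variances from replications. The number of replications $n$ therefore involves a trade-off. In two-level simulation one must also choose the numbers $n_{\rm out}$ of outer scenarios and $n_{\rm in}$ of inner runs.

Chen and Kim [2014] formulated this problem. For a bias of order $\alpha$, their Proposition 2 takes $n$ of order $N^{2(\alpha-1)/(2\alpha+1)}$. For two-level simulation with an outer bias of order $\gamma$, their Proposition 4 takes $n_{\rm in}$ of order $N^{1/3}$, as Gordy and Juneja [2010] do at a single point. It takes $n$ of order $N^{(2\gamma-3)/(3\gamma+3)}$ if $\gamma>3/2$, and bounded otherwise. Thus $n$ stays bounded in the common cases $\alpha=1$ and $\gamma=1$. These rules concern a two-point model and a model with spatially uncorrelated design points, both with constant trend. They rest on the first-order approximation of Kackar and Harville [1984] and Zimmerman and Cressie [1992], with no bound on its error. A general theory was left open.

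Later work on stochastic kriging includes an MSE expansion for biased risk estimators [Chen and Kim, 2016], a study of estimated heteroscedasticity [Wang and Chen, 2016], and error bounds under a parametric variance model [Wang and Haaland, 2019]. In regression, weights estimated by replication were studied by Bement and Williams [1969], Fuller and Rao [1978] and Carroll and Cline [1988]. Kurata and Kariya [1996] bound the resulting loss of efficiency from above, and Das et al. [2004] justify second-order MSE approximations with a fixed number of variance parameters. Our problem has $k$ variance parameters, and $k$ may be far larger than $n$. It requires matching upper and lower bounds for each individual design, which to our knowledge these works do not supply.

Our findings are the following.

1. The cost of estimating the variances is $(2V/n)(1+O(1/n))$ for an explicit design quantity $V$, with an absolute constant in the $O$ term (Lemma 1).
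2. This leads to optimal allocations for general sequences of designs (Propositions 1 and 2). For nondegenerate fixed designs, these establish the exponents of Chen and Kim for the exact MSE, give the constants, and identify the optimal integer $n$ when it is bounded.
3. For space-filling designs and Matérn covariances, we determine the optimal orders for every growth rate of $k$. The optimal $n$ can be as large as $N^{1/3}$ when $\alpha=1$, and $N^{1/6}$ when $\gamma=1$. In the latter case the optimal $n_{\rm in}$ ranges from $N^{1/3}$ to $N^{1/2}$.

We keep the sampling model of Chen and Kim, with normal errors, power laws for bias and variance, and known spatial parameters.

Section 2 reviews the predictor. Sections 3 and 4 treat one-level and two-level simulation, each ending with examples. Section 5 concludes, and the appendix contains the proofs.

## 2 A Review on Stochastic Kriging with Estimated Variances

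The response surface is $Y(x)=f(x)^\top\beta+M(x)$, where $\beta\in\mathbb R^q$ is unknown and $M$ is a mean zero random field with known covariance. We predict $Y(x_0)$ from design points $x_1,\dots,x_k$, with $k>q$. The covariance matrix $\Sigma_M$ of $M$ at these points is positive definite. The matrix $F$ with rows $f(x_i)^\top$ has rank $q$, and $f(x_0)\ne0$.

At each point we make $n\ge2$ replications, each of sample size $t/n$, and observe
$$Y_j(x_i)=Y(x_i)+\xi_i+\varepsilon_j(x_i),\qquad j=1,\dots,n,$$
where $\xi=(\xi_i)$ is a deterministic bias.

**Assumption 1** *The errors $\varepsilon_j(x_i)$ are independent of each other and of $M$. They are $\mathrm N(0,nA_i/t)$, with $A_i>0$.*

The vector $\bar Y$ of sample means has covariance $\Sigma=\Sigma_M+D$, where $D=\mathrm{diag}\{D_i\}$ and $D_i=A_i/t$. The stochastic kriging weights $w$ minimize $\mathrm{Var}(a^\top\bar Y-Y(x_0))$ subject to $F^\top a=f(x_0)$. Let $m$ be the minimum, which is the MSE with known variances and no bias. For every feasible $a$,
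$$\mathrm{Var}(a^\top\bar Y-Y(x_0))=m+(a-w)^\top\Sigma(a-w).\tag{1}$$

The implemented predictor is $\hat w^\top\bar Y$, where $\hat w$ is computed with $D_i$ replaced by the sample variance at $x_i$ divided by $n$. This estimate equals $r_iD_i$, where the $r_i$ are i.i.d. $\chi^2_{n-1}/(n-1)$ and independent of $(M,\bar Y)$. Their variance is $\kappa=2/(n-1)$. Conditioning on the $r_i$ and using (1) gives the decomposition in Lemma 1 of Chen and Kim [2014]:
$$\mathrm{MSE}=m+\Delta+\mathbb E(\hat w^\top\xi)^2,\qquad \Delta=\mathbb E\big[(\hat w-w)^\top\Sigma(\hat w-w)\big].\tag{2}$$

Let $Q=\Sigma^{-1}-\Sigma^{-1}F(F^\top\Sigma^{-1}F)^{-1}F^\top\Sigma^{-1}$. It defines the seminorm
$$\|g\|_Q^2=g^\top Qg=\max_{F^\top a=0,\ a\ne0}\frac{(a^\top g)^2}{a^\top\Sigma a}.\tag{3}$$
The matrix $P=D^{1/2}QD^{1/2}$ has diagonal entries $p_i$ and largest eigenvalue $\bar p\in(0,1)$. Two quantities govern the allocation:
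$$S=\sum_i w_i^2D_i,\qquad V=\sum_i w_i^2D_i\,p_i .$$
Here $S$ is the part of $m$ due to simulation noise, and $V\le S\le m$. None of $w,Q,m,S,V$ depends on $n$ once $t$ is given.

Limits are taken as $N\to\infty$. We write $x\sim y$ if $x/y\to1$, $x\lesssim y$ if $x=O(y)$, and $x\asymp y$ if $x\lesssim y\lesssim x$. As in Chen and Kim [2014], sample sizes are treated as real numbers. We require them to be at least one and keep $n$ an integer.

## 3 Budget Allocation with Biased Finite-Sample Estimates

### 3.1 The model

Each replication has sample size $n_s=N/n$, so $t=N$. The bias is $\xi=Bn_s^{-\alpha}$ for a vector $B$ and a fixed $\alpha>0$. Let $n^*$ be any minimizer of (2) over $2\le n\le N$. The design, the prediction point, the trend, the covariance function, the $A_i$ and $B$ may all depend on $N$.

### 3.2 Analysis of the mean squared error

In our notation the Kackar–Harville approximation to $\Delta$ is $\kappa V$. When $k$ is large relative to $n$, some $r_i$ are close to zero, so the estimated variances are not a uniformly small perturbation of the true ones. The approximation is nevertheless accurate for every design.

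**Lemma 1** *Under Assumption 1, for all $n\ge2$,*
$$\frac{2V}{n-1+38\bar p}\le\Delta\le\frac{2V}{(n-1)(1-\bar p)^2}.\tag{4}$$
*For all $n\ge6$,*
$$\Delta\le\frac{2(n+4)V}{(n-3)(n-5)}.\tag{5}$$

In particular $\Delta\ge2V/(n+37)\ge\kappa V/39$ for $n\ge2$, and $\Delta\le40V/n$ for $n\ge6$. The next lemma controls the interaction between the bias and the estimated weights.

**Lemma 2** *Let $\mu=w^\top\xi$ and $\rho=\|\xi\|_Q$. Under Assumption 1,*
$$\mathrm{MSE}=m+\mu^2+\Delta+\mathcal R,\qquad -\mathcal R_0\le\mathcal R\le\mathcal R_0+\rho^2\Delta,\tag{6}$$
*where $\mathcal R_0=4\rho|\mu|\sqrt{\kappa\bar p\Delta}$. Moreover,*
$$\mathrm{MSE}\ge m+\frac{\mu^2}{1+\rho^2}.\tag{7}$$

With $b=w^\top B$, define
$$n^\circ=\left(\frac{VN^{2\alpha}}{\alpha b^2}\right)^{1/(2\alpha+1)}.\tag{8}$$

**Proposition 1** *Suppose that Assumption 1 holds, $V>0$, $b\neq0$, $\|B\|_Q=O(1)$ and $n^\circ=o(N)$. Then $n^*\asymp\max\{1,n^\circ\}$. If $n^\circ\to\infty$, then $n^*\sim n^\circ$ and*
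$$\mathrm{MSE}(n^*)-m\ \sim\ \mathrm{MSE}(\lceil n^\circ\rceil)-m\ \sim\ \Big(2+\frac1\alpha\Big)\frac{V}{n^\circ}.$$

The proofs are in Appendices A.1 and A.2. There is no restriction on $k$. By (3), the condition on $\|B\|_Q$ holds for all designs if $B_i=B(x_i)$ for a function $B$ of bounded norm in the reproducing kernel Hilbert space of $M$.

For intuition, take a constant trend and two design points with spatial variance $\tau^2$ and mutual correlation $r_{12}$. Let them be equally correlated with $x_0$ and share the constants $A$ and $B$. Then
$$b=B,\qquad V=\frac{(A/N)^2}{4\{\tau^2(1-r_{12})+A/N\}}.$$
If $r_{12}$ is fixed, then $V\asymp N^{-2}$, and the variance estimates barely affect the weights. If $1-r_{12}\lesssim1/N$, the predictor has to average out noise. Then $V\asymp N^{-1}$, and for $\alpha=1$ the optimal $n$ is of order $N^{1/3}$. The same effect appears when a space-filling design is refined.

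### 3.3 Examples

#### 3.3.1 An arbitrary fixed design

Let everything except the budget be fixed. Let $w^\infty$ and $Q^\infty$ be computed with $\Sigma_M$ in place of $\Sigma$, and put
$$b_0=B^\top w^\infty,\qquad s_0=\sum_i(w_i^\infty)^2A_i,\qquad v_0=\sum_i(w_i^\infty)^2A_i^2Q^\infty_{ii}.$$
For a constant trend, $v_0>0$ always holds.

**Corollary 1** *Suppose that Assumption 1 holds, $b_0\ne0$ and $v_0>0$.*

- *If $\alpha>1$, then $n^*\sim\{v_0/(\alpha b_0^2)\}^{1/(2\alpha+1)}N^{2(\alpha-1)/(2\alpha+1)}$.*
- *If $\alpha=1$, then for all large $N$, $n^*$ minimizes $b_0^2n^2+2v_0/(n-1)$ over the integers $n\ge2$.*
- *If $\alpha<1$, then $n^*=2$ for all large $N$.*

This covers both models in Proposition 2 of Chen and Kim [2014].

#### 3.3.2 Growing space-filling designs

**Assumption 2**

1. *The trend is the space of polynomials up to a fixed degree. The field $M$ is stationary on $\mathbb R^d$ with a fixed spectral density $\asymp(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$.*
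2. *The design lies in $[0,1]^d$ and $k\to\infty$. With $h=k^{-1/d}$, distinct design points are at distance $\gtrsim h$, and every point of the cube is at distance $\lesssim h$ from the design.*
3. *The $A_i$ lie between two positive constants, and $x_0\in[0,1]^d$ is fixed. Also $B_i=B(x_i)$ for a fixed function $B$ in the Sobolev space $\mathcal H=H^{\nu+d/2}(\mathbb R^d)$, with $B(x_0)\ne0$.*

The first condition holds for the Matérn covariance of smoothness $\nu$.

**Lemma 3** *Let $\ell=\max\{h,(kt)^{-1/(2\nu+d)}\}$. Under Assumption 2, uniformly in $t\ge1$ and in $i$,*
$$m\lesssim\ell^{2\nu},\qquad S\asymp\min\{t^{-1},(kt)^{-2\nu/(2\nu+d)}\},\qquad p_i\asymp\bar p\asymp\min\{1,k^{2\nu/d}/t\}.$$
*Consequently*
$$V\asymp\bar pS\asymp\min\{k^{2\nu/d}t^{-2},\ (kt)^{-2\nu/(2\nu+d)}\}.\tag{9}$$
*For fixed $g\in\mathcal H$, identified with its vector of design values, $\|g\|_Q\lesssim1$ and $|w^\top g-g(x_0)|\lesssim\ell^\nu$.*

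The proof is in Appendix A.3. The lemma gives $b\to B(x_0)$ and $V\lesssim1/N$, so Proposition 1 applies.

**Corollary 2** *Under Assumptions 1 and 2,*
$$n^*\asymp\begin{cases}\max\{1,\ (k^{2\nu/d}N^{2\alpha-2})^{1/(2\alpha+1)}\},&k\le N^{d/(2\nu)},\\[2pt] \max\{1,\ (N^{2\alpha}(kN)^{-2\nu/(2\nu+d)})^{1/(2\alpha+1)}\},&k\ge N^{d/(2\nu)}.\end{cases}$$

For $\alpha=1$, the first line reads $n^*\asymp k^{2\nu/(3d)}$. The number of replications should thus grow with the number of design points. At $k\asymp N^{d/(2\nu)}$ we have $V\asymp m\asymp1/N$ and $n^*\asymp N^{1/3}$. The optimal rule then gives $\mathrm{MSE}/m=1+O(N^{-1/3})$. By (4), any bounded $n$ keeps this ratio bounded away from one.

## 4 Extension to Two-Level Simulations

### 4.1 The extended model

Now $N=n\,n_{\rm out}\,n_{\rm in}$, and $t=n\,n_{\rm out}$ is the total number of outer scenarios at a design point. For vectors $B,C$ and a fixed $\gamma>0$, the bias is
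$$\xi=\frac{B}{n_{\rm in}}+\frac{C}{n_{\rm out}^\gamma}=B\,\frac tN+C\Big(\frac nt\Big)^\gamma .$$
Stars denote any joint minimizer of (2) over $2\le n\le t\le N$. The quantities $w,Q,m,S,V$ are now functions of the decision variable $t$.

### 4.2 Analysis of the extended model

Let $b_0,c_0$ be constants with $b_0c_0>0$, which will be the limits of $w^\top B$ and $w^\top C$. For two design points, this is the sign condition $\nu_1\nu_3>0$ of Chen and Kim. Define $t^\circ$, $n_{\rm in}^\circ$ and, in place of (8), $n^\circ$ by
$$S(t^\circ)=2b_0^2\Big(\frac{t^\circ}N\Big)^2,\qquad n_{\rm in}^\circ=\frac N{t^\circ},\qquad n^\circ=\left(\frac{V(t^\circ)\,n^\circ_{\rm in}\,(t^\circ)^\gamma}{\gamma b_0c_0}\right)^{1/(\gamma+1)}.\tag{10}$$
Appendix A.4 shows that $t^\circ>0$ exists and is unique.

**Assumption 3**

1. *$n_{\rm in}^\circ\to\infty$ and $n^\circ_{\rm in}/(t^\circ)^\gamma\to0$.*
2. *Uniformly in $t\in[t^\circ/4,N]$, we have $w^\top B\to b_0$, $w^\top C\to c_0$, $\|B\|_Q+\|C\|_Q=O(1)$ and $\bar pS=O(V)$.*

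The last requirement holds, for example, when every $p_i$ is comparable to $\bar p$.

**Proposition 2** *Under Assumptions 1 and 3,*
$$n_{\rm in}^*\sim n^\circ_{\rm in},\qquad t^*\sim t^\circ,\qquad n^*\asymp\max\{1,n^\circ\},$$
*and the minimal MSE is $m(t^\circ)+(\tfrac12+o(1))S(t^\circ)$. If $n^\circ\to\infty$, then $n^*\sim n^\circ$.*

Appendix A.4 proves this proposition and the two corollaries below.

### 4.3 Examples

For a fixed design, use the notation of Section 3.3.1 with $c_0=C^\top w^\infty$ and $\theta=\{s_0/(2b_0^2)\}^{1/3}$.

**Corollary 3** *Suppose that Assumption 1 holds, $b_0c_0>0$, $v_0>0$ and $\gamma>1/2$. Then $n_{\rm in}^*\sim N^{1/3}/\theta$.*

- *If $\gamma>3/2$, then $n^*\sim\{v_0\theta^{\gamma-3}/(\gamma b_0c_0)\}^{1/(\gamma+1)}N^{(2\gamma-3)/(3\gamma+3)}$.*
- *If $\gamma=3/2$, then for all large $N$, $n^*$ minimizes $b_0c_0(\theta n)^{3/2}+v_0/(n-1)$ over the integers $n\ge2$.*
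- *If $\gamma<3/2$, then $n^*=2$ for all large $N$.*

These are the exponents in Proposition 4 of Chen and Kim [2014]. When the design grows, both the inner sample size and the number of replications can change order.

**Corollary 4** *Suppose that Assumptions 1 and 2 hold and $\gamma>1/2$. Let $C_i=C(x_i)$ for a fixed $C\in\mathcal H$ with $B(x_0)C(x_0)>0$. Then*
$$n_{\rm in}^*\asymp\min\Big\{N^{\gamma/(\gamma+1)},\ \max\{N^{1/3},(kN)^{\nu/(3\nu+d)}\}\Big\},$$
$$n^*\asymp\max\Big\{1,\ \big(V(t^*)\,n^*_{\rm in}\,(t^*)^\gamma\big)^{1/(\gamma+1)}\Big\},$$
*where $t^*=N/n^*_{\rm in}$ and $V$ has the order (9). If $k\ge N^{d/(3\nu)}$, the minimal MSE is of order $(n_{\rm in}^*)^{-2}$.*

Table 1 lists the case $\gamma=1$, which is the bias order of nested quantile estimators.

*Table 1: Orders of the optimal two-level allocation for $\gamma=1$*

| Number of design points | $n_{\rm in}^*$ | $n^*$ |
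|---|---|---|
| $k\le N^{d/(6\nu)}$ | $N^{1/3}$ | $1$ |
| $N^{d/(6\nu)}\le k\le N^{d/(3\nu)}$ | $N^{1/3}$ | $k^{\nu/d}N^{-1/6}$ |
| $N^{d/(3\nu)}\le k\le N^{(\nu+d)/(2\nu)}$ | $(kN)^{\nu/(3\nu+d)}$ | $N^{1/2}(kN)^{-\nu/(3\nu+d)}$ |
| $k\ge N^{(\nu+d)/(2\nu)}$ | $N^{1/2}$ | $1$ |

The fixed-design rule is the first row. By (7) and Lemma 3, any allocation with $n_{\rm in}\asymp N^{1/3}$ has $\mathrm{MSE}\gtrsim N^{-2/3}$, however large $k$ is. In the last row the optimal allocation attains $\mathrm{MSE}\asymp N^{-1}$ with the same design, budget and predictor.

## 5 Conclusions and Future Work

The design affects the optimal allocation through $S$, which sets the inner sample size, and $V$, which sets the number of replications. The exponents of Chen and Kim [2014] are correct for the exact MSE on every nondegenerate fixed design. Rules (8) and (10) extend them to designs that grow with the budget, where the exponents change.

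Our analysis takes the power laws for bias and variance as exact and ignores the rounding of sample sizes. Departures from either can affect the best $n$ when $V$ is very small. Non-normal errors, estimated spatial parameters, and inner and outer biases of opposite signs are not covered and remain to be studied.

## A Appendix: Proofs

### A.1 Proofs of the Bounds on the Mean Squared Error

Let the columns of $Z$ be a basis of $\ker F^\top$ with $Z^\top\Sigma Z=I$, so that $Q=ZZ^\top$. Put
$$L=D^{1/2}Z,\qquad u=D^{1/2}w,\qquad R=\mathrm{diag}\{r_i\},\qquad X=R-I=\mathrm{diag}\{X_i\}.$$
Then $P=LL^\top$ and $V=\sum_ip_iu_i^2$. The matrix $I-L^\top L=Z^\top\Sigma_MZ$ is positive definite, which confirms $\bar p<1$.

Write $\hat w=w+Zy$, $\delta=Ly$ and $z=u+\delta$. Then $\Delta=\mathbb E\|y\|^2$ and $\|\delta\|\le\|y\|$. By (1), $y$ minimizes $\|y\|^2+(u+Ly)^\top X(u+Ly)$. Hence
$$y=-L^\top Xz=-J^{-1}v,\qquad\text{where}\quad v=L^\top Xu,\quad J=(I-L^\top L)+L^\top RL.\tag{11}$$
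We have $J\succeq(1-\bar p)I$ and $\mathbb E\|v\|^2=\kappa V$.

Let $l_i^\top$ be the $i$th row of $L$, and set $H_i=r_i\,l_i^\top J^{-1}l_i$. Since $J\succeq r_il_il_i^\top$, we have $0\le H_i\le1$. Differentiating $y=-L^\top Xz$ gives $\partial y/\partial r_i=-J^{-1}l_iz_i$, so $r_i\,\partial z_i/\partial r_i=-H_iz_i$.

Integration by parts against the gamma density gives the classical identity [see Hudson, 1978]
$$\mathbb E[X_i\,g]=\kappa\,\mathbb E[r_i\,\partial g/\partial r_i].\tag{12}$$
It holds for $g$ that is smooth on $[0,\infty)^k$ and, together with its first derivatives, of polynomial growth. Because $J^{-1}$ is bounded, it applies to $z_i$ and $z_i^2$:
$$\mathbb E[X_iz_i]=-\kappa\mathbb E[H_iz_i],\qquad\mathbb E[X_iz_i^2]=-2\kappa\mathbb E[H_iz_i^2].\tag{13}$$
By (11), $\|y\|^2=-\delta^\top Xz$ and $v^\top J^{-1}v=-u^\top X\delta$. Taking expectations,
$$\Delta=\kappa\sum_i\mathbb E[H_iz_i(2z_i-u_i)],\qquad \mathcal E:=\mathbb E[v^\top J^{-1}v]=\kappa\sum_i\mathbb E[H_iz_iu_i].\tag{14}$$

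Finally, $Lv=PXu$. Whenever the expectations exist,
$$\sum_j\mathbb E[g(r_j)(Lv)_j^2]=\sum_{i,j}P_{ji}^2u_i^2\,\mathbb E[g(r_j)X_i^2],\qquad\text{and}\qquad\sum_{i,j}P_{ji}^2u_i^2\le\bar pV.\tag{15}$$
The cross terms $\mathbb E[g(r_j)X_iX_{i'}]$ with $i\ne i'$ vanish because one of $i,i'$ differs from $j$. The inequality follows from $P^2\preceq\bar pP$.

**Proof of Lemma 1:** The upper bound in (4) follows from $\|y\|\le\|v\|/(1-\bar p)$.

For the lower bound, $Jv=v+L^\top XLv$ and $\|L\|\le1$ give
$$\|Jv\|^2\le\|v\|^2+\sum_j(2X_j+X_j^2)(Lv)_j^2 .$$
We have $\mathbb EX_i^3=2\kappa^2$ and $\mathbb EX_i^4=3\kappa^2+6\kappa^3$. So $\mathbb E[(2X_j+X_j^2)X_i^2]$ equals $\kappa^2$ if $i\ne j$ and $7\kappa^2+6\kappa^3$ if $i=j$. Both are at most $19\kappa^2$, since $\kappa\le2$. By (15), $\mathbb E\|Jv\|^2\le\kappa V(1+19\kappa\bar p)$. Applying the Cauchy–Schwarz inequality to $\kappa V=-\mathbb E[(Jv)^\top y]$ gives
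$$\Delta\ge\frac{\kappa V}{1+19\kappa\bar p}=\frac{2V}{n-1+38\bar p}.$$

Now let $n\ge6$, so that $\kappa<1/2$. Insert $z_i(2z_i-u_i)=3z_iu_i-2u_i^2+2\delta_i^2$ into (14), and use $\sum_iH_i\delta_i^2\le\|y\|^2$. This yields
$$(1-2\kappa)\Delta\le3\mathcal E-2\kappa\sum_iu_i^2\,\mathbb EH_i.\tag{16}$$

To bound $\mathcal E$, let $W$ be the matrix obtained by stacking $(I-L^\top L)^{1/2}$ above $L$, and let $\tilde R=\mathrm{diag}(I,R)$. Then $W^\top W=I$ and $J=W^\top\tilde RW$. Therefore
$$v^\top J^{-1}v=\max_a\{2(Wv)^\top Wa-(Wa)^\top\tilde R\,Wa\}\le(Wv)^\top\tilde R^{-1}Wv=\|v\|^2+\sum_j(r_j^{-1}-1)(Lv)_j^2 .$$
Since $\mathbb Er_j^{-1}=1/(1-\kappa)$, we get $\mathbb E[(r_j^{-1}-1)X_i^2]=\kappa^2/(1-\kappa)$, whether or not $i=j$. Thus (15) gives $\mathcal E\le\kappa V/(1-\kappa)$.

To bound $\mathbb EH_i$, note that $l_i^\top J^{-1}l_i$ is convex in $J$, and that $\mathbb E[J\mid r_i]=I+X_il_il_i^\top$. Jensen's inequality followed by (12) gives
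$$\begin{aligned}\mathbb EH_i&\ge\mathbb E\frac{r_ip_i}{1+p_iX_i}=p_i+p_i(1-p_i)\,\mathbb E\frac{X_i}{1+p_iX_i}\\&=p_i-\kappa p_i\,\mathbb E\frac{(1-p_i)p_ir_i}{(1-p_i+p_ir_i)^2}\ \ge\ p_i\Big(1-\frac\kappa4\Big).\end{aligned}$$
Substituting both bounds into (16),
$$\Delta\le\frac{\kappa V}{1-2\kappa}\Big(\frac3{1-\kappa}-2+\frac\kappa2\Big)=\frac{2V}{n-5}\Big(\frac{n+3}{n-3}+\frac1{n-1}\Big),$$
which implies (5). ∎

**Proof of Lemma 2:** We have $z_i(2z_i-u_i)=z_i^2+z_i\delta_i\ge(z_i^2-\delta_i^2)/2$. So (14) gives
$$\sum_i\mathbb E[H_iz_i^2]\le2\Delta/\kappa+\Delta\le4\Delta/\kappa.$$
By (11) and (13), $\mathbb Ey=\kappa L^\top(\mathbb E[H_iz_i])_i$. As $H_i^2\le H_i$, it follows that $\|\mathbb Ey\|^2\le4\kappa\bar p\Delta$.

Next, $\hat w^\top\xi=\mu+y^\top Z^\top\xi$ and $\|Z^\top\xi\|=\rho$. Hence (2) gives
$$\mathcal R=2\mu\,(\mathbb Ey)^\top Z^\top\xi+\mathbb E(y^\top Z^\top\xi)^2,$$
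which proves (6). Also
$$\mu^2\le(|\hat w^\top\xi|+\rho\|y\|)^2\le(1+\rho^2)\{(\hat w^\top\xi)^2+\|y\|^2\}.$$
Taking expectations proves (7). ∎

### A.2 Proofs for One-Level Simulation

The following step is shared by both propositions.

**Lemma 4** *Fix $a>0$. Let $V,n^\circ>0$ depend on $N$, and let $\Delta(n)$ satisfy the bounds of Lemma 1. Put $n_1=\max\{6,\lceil n^\circ\rceil\}$ and*
$$\Psi(n)=\frac{2V}{an^\circ}\Big(\frac n{n^\circ}\Big)^a+\Delta(n).$$
*Suppose that $n^*\ge2$ and $\Psi(n^*)\le(1+o(1))\Psi(n_1)$. Then $n^*\asymp\max\{1,n^\circ\}$. If $n^\circ\to\infty$, then $n^*\sim n^\circ$ and $\Psi(n^*)\sim\Psi(n_1)\sim(2+2/a)V/n^\circ$.*

**Proof:** Since $\Delta(n_1)\le40V/n^\circ$, we have $\Psi(n_1)\lesssim(V/n^\circ)(n_1/n^\circ)^a$. Hence $n^*\lesssim n_1$, which settles the case of bounded $n^\circ$.

If $n^\circ\to\infty$, Lemma 1 gives $\Psi(n_1)\sim(2+2/a)V/n^\circ$. The bound $\Psi(n^*)\ge2V/(n^*+37)$ then gives $n^*\gtrsim n^\circ$. By Lemma 1 again, every limit point $\lambda$ of $n^*/n^\circ$ satisfies $\lambda^a/a+1/\lambda\le1/a+1$. The left side has its unique minimum at $\lambda=1$, so $n^*\sim n^\circ$.

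The general claim follows because every subsequence has a further subsequence of one of these two kinds. ∎

**Proof of Proposition 1:** With $a=2\alpha$, definition (8) gives $\mu^2+\Delta=\Psi(n)$. We have $\rho\lesssim(n/N)^\alpha$ and $\kappa\le4/n$. Hence $\rho\sqrt\kappa\lesssim N^{-\min\{\alpha,1/2\}}$ uniformly in $2\le n\le N$.

Since $\mathcal R_0\le2\rho\sqrt\kappa\,(\mu^2+\Delta)$, (6) shows that $\mathrm{MSE}(n)-m\ge(1-o(1))\Psi(n)$ uniformly in $n$. It also shows that
$$\mathrm{MSE}(n)-m\sim\Psi(n)\quad\text{whenever }n=o(N).\tag{17}$$
As $n_1=o(N)$, optimality of $n^*$ gives $\Psi(n^*)\le(1+o(1))\Psi(n_1)$. Lemma 4 and (17) complete the proof. ∎

**Proof of Corollary 1:** As $t\to\infty$ with the design fixed,
$$w\to w^\infty,\quad Q\to Q^\infty,\quad tS\to s_0,\quad t^2V\to v_0,\quad\bar p=O(1/t).\tag{18}$$
Proposition 1 gives the case $\alpha>1$ and shows that $n^*$ is bounded if $\alpha\le1$. For each fixed $n$, (4) and (17) give
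$$\mathrm{MSE}(n)-m\sim b_0^2\Big(\frac nN\Big)^{2\alpha}+\frac{2v_0}{(n-1)N^2}.$$
Comparing finitely many values of $n$ proves the other two cases. ∎

### A.3 Proof for Space-Filling Designs

We use bump functions and local polynomial reproduction, both standard tools of scattered data approximation [Wendland, 2005].

**Proof of Lemma 3:** Note that $\ell\to0$ uniformly in $t\ge1$, and that $\ell=h$ exactly when $th^{2\nu}\ge1$. Fourier inversion and the Cauchy–Schwarz inequality give, for finite sums,
$$\Big|\sum_ja_jg(y_j)\Big|^2\lesssim\|g\|_{\mathcal H}^2\,\mathrm{Var}\Big(\sum_ja_jM(y_j)\Big).\tag{19}$$
With (3), this shows $\|g\|_Q\lesssim\|g\|_{\mathcal H}$. Since $m=\mathrm{Var}(\sum_iw_iM(x_i)-M(x_0))+S$, it also shows
$$|w^\top g-g(x_0)|\lesssim\sqrt m\,\|g\|_{\mathcal H}.\tag{20}$$

*Smallest eigenvalue.* Fix a smooth $\varphi$ supported in the unit ball with $\varphi(0)=1$. If $\eta\le1$ and the points $y_j$ are $2\eta$-separated, then
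$$\Big\|\sum_ja_j\varphi\big((\cdot-y_j)/\eta\big)\Big\|_{\mathcal H}^2\lesssim\eta^{-2\nu}\|a\|^2.\tag{21}$$
Indeed, disjointness of the supports gives the bound $\eta^{d-2s}\|a\|^2$ for the squared $H^s$ norm at integer $s\ge0$. Hölder's inequality in the Fourier domain extends it to $s=\nu+d/2$.

Apply (19) to this function with $y_j=x_j$ and $\eta$ a small multiple of $h$. This gives $\|a\|^4\lesssim h^{-2\nu}\|a\|^2\,a^\top\Sigma_Ma$, and so
$$\lambda_{\min}(\Sigma)\gtrsim h^{2\nu}+1/t.\tag{22}$$
As $Q\preceq\Sigma^{-1}$, we obtain $\bar p\lesssim1/(1+th^{2\nu})$.

*Local weights.* Fix an integer $s\ge\nu$ that is at least the degree of the trend. Let $x\in[0,1]^d$ and $h\le\eta\le\ell$. Take a cube $U\subset[0,1]^d$ of side $\Lambda\eta$ containing $x$, where $\Lambda$ is a large constant.

By scaling and equivalence of norms, a polynomial $\psi$ of degree at most $s$ satisfies $|\psi|\ge\frac12\max_U|\psi|$ on a subcube whose side is a fixed fraction of $\Lambda\eta$. For $\Lambda$ large enough, this subcube contains $\gtrsim(\eta/h)^d$ design points other than $x$. Therefore
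$$\psi(x)^2\lesssim(h/\eta)^d\sum_{x_j\in U\setminus\{x\}}\psi(x_j)^2 .$$
By duality there are weights $a_j$, supported on $U\setminus\{x\}$, with $\|a\|^2\lesssim(h/\eta)^d$ and $\sum_ja_j\psi(x_j)=\psi(x)$ for all such $\psi$.

The cube $U$ contains $\lesssim(\eta/h)^d$ design points, so $\sum_j|a_j|\lesssim1$. Taylor's theorem now gives
$$\Big|1-\sum_ja_je^{\mathrm i\omega^\top(x_j-x)}\Big|\lesssim\min\{1,(\eta|\omega|)^{s+1}\}.$$
Integrating the square against the spectral density yields
$$\mathrm{Var}\Big(M(x)-\sum_ja_jM(x_j)\Big)\lesssim\eta^{2\nu}.\tag{23}$$

*The entries $p_i$.* Take $x=x_i$ and $\eta=h$, and let $e_i$ be the $i$th unit vector. The vector $e_i-a$ lies in $\ker F^\top$ and has $i$th entry one. By (23), $(e_i-a)^\top\Sigma(e_i-a)\lesssim h^{2\nu}+1/t$. So (3) gives $p_i\gtrsim1/(1+th^{2\nu})$. As $p_i\le\bar p$, both have the stated order.

*The quantities $m$ and $S$.* Take $x=x_0$ and $\eta=\ell$. The weights $a$ are feasible, so (1) and (23) give
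$$m+(a-w)^\top\Sigma(a-w)\lesssim\ell^{2\nu}+(h/\ell)^d/t\lesssim\ell^{2\nu}.$$
This bounds $m$, and (20) then bounds $|w^\top g-g(x_0)|$. By (22),
$$\|a-w\|^2\lesssim\frac{\ell^{2\nu}}{h^{2\nu}+1/t}\le(h/\ell)^d,$$
so $\|w\|^2\lesssim(h/\ell)^d$.

For the converse, take $g=\varphi((\cdot-x_0)/(\Lambda'\ell))$. By (20) and (21), $|w^\top g-1|\lesssim(\Lambda')^{-\nu}$. Thus $w^\top g\ge1/2$ for a large constant $\Lambda'$. Since $\sum_jg(x_j)^2\lesssim(\ell/h)^d$, the Cauchy–Schwarz inequality gives $\|w\|^2\gtrsim(h/\ell)^d$.

Hence $S\asymp(h/\ell)^d/t$, which is the stated order. Finally, (9) follows from $p_i\asymp\bar p$. ∎

### A.4 Proofs for Two-Level Simulation

Let a prime denote $t\,d/dt$, so that $D'=-D$. Differentiating the optimality conditions for $w$ and the formula for $Q$ gives $w'=QDw$, $Q'=QDQ$ and $m'=-S$. Hence $u'=Pu-u/2$ and $P'=P^2-P$. From $S=\|u\|^2$ and $V=\sum_ip_iu_i^2$ we obtain
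$$|S'|=|2u^\top Pu-S|\le S,\qquad|V'|\le2V+2\Big|\sum_ip_iu_i(Pu)_i\Big|\le2V+2\sqrt{V\bar pS}.\tag{24}$$
Thus $S(t)/t$ is nonincreasing. It is positive because $w\ne0$. So $S(t)/t^2$ decreases strictly from $\infty$ to $0$, and $t^\circ$ is well defined.

Since $dm/dt=-S/t$, the function $m$ is convex. Writing $S^\circ=S(t^\circ)=2b_0^2/(n_{\rm in}^\circ)^2$, we have
$$m(\lambda t^\circ)\ge m(t^\circ)+(1-\lambda)S^\circ\qquad\text{for all }\lambda>0.\tag{25}$$

**Proof of Proposition 2:** Call a sequence $n$ *small* if $(n/t^\circ)^\gamma=o(1/n^\circ_{\rm in})$. By Assumption 3, $S^\circ\to0$, bounded sequences are small, and some small sequence tends to infinity.

*An upper bound.* Use $t=t^\circ$ and a small $n\to\infty$. Then $\mu^2\sim S^\circ/2$, $\rho\to0$ and $\Delta\le40S^\circ/n$. By (6), the minimal MSE is at most $m(t^\circ)+(\frac12+o(1))S^\circ$.

*The inner sample size.* Put $\lambda=t^*/t^\circ$. At the optimum, (7), (25) and the upper bound give
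$$\frac{\mu^2}{1+\rho^2}\le\Big(\lambda-\frac12+o(1)\Big)S^\circ.\tag{26}$$
In particular $\lambda\ge\frac12-o(1)$, so part 2 of Assumption 3 applies at $t^*$. The two components of $\mu$ then have the same sign, which gives
$$\mu^2\ge(1-o(1))\lambda^2S^\circ/2,\qquad\rho\lesssim\frac1{n_{\rm in}^*}+\frac1{(n^*_{\rm out})^{\gamma}}\lesssim\min\{1,|\mu|\}.$$
Now (26) implies $\lambda=O(1)$, then $\mu^2=O(S^\circ)$, and then $\rho\to0$. Using (26) once more gives $(\lambda-1)^2\le o(1)$. Thus $t^*\sim t^\circ$ and $\mu^2\sim S^\circ/2$.

The formula for the minimal MSE follows from (7) and (25). The square of the inner component of $\mu$ is already asymptotic to $S^\circ/2$. The outer component is therefore of smaller order, which means that $n^*$ is small.

*The number of replications.* Fix $t=t^*$. By (24) and Assumption 3, $S(t^*)\sim S^\circ$ and $V(t^*)\sim V(t^\circ)$.

For any small $n$ we have $|\mu|+\rho\lesssim\sqrt{S^\circ}$. Lemma 1 gives $\kappa\le39\Delta/V$, and Assumption 3 gives $\bar p/V\lesssim1/S^\circ$. Hence
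$$|\mathcal R|\lesssim S^\circ\Delta\sqrt{\bar p/V}+S^\circ\Delta\lesssim\sqrt{S^\circ}\,\Delta=o(\Delta).$$
Let $K=m(t^*)+(w^\top B/n^*_{\rm in})^2$, which does not depend on $n$. Expanding $\mu^2$ in (6), we find that for every small $n$,
$$\mathrm{MSE}(t^*,n)-K\ \sim\ \frac{2b_0c_0}{n_{\rm in}^\circ}\Big(\frac n{t^\circ}\Big)^\gamma+\Delta\ \sim\ \Psi(n).\tag{27}$$
Here $\Psi$ is the function in Lemma 4 with $a=\gamma$, $V=V(t^*)$ and $n^\circ$ from (10).

By passing to subsequences, we may assume that $n^\circ$ is bounded or tends to infinity. In the first case $n_1$ is small. It is also small in the second case, because $V(t^\circ)\le S^\circ$ gives
$$n^\circ_{\rm in}\Big(\frac{n^\circ}{t^\circ}\Big)^\gamma=\frac{V(t^\circ)(n_{\rm in}^\circ)^2}{\gamma b_0c_0\,n^\circ}\lesssim\frac1{n^\circ}.$$
Thus $(t^*,n_1)$ is feasible for large $N$. Optimality and (27) give $\Psi(n^*)\le(1+o(1))\Psi(n_1)$, and Lemma 4 completes the proof. ∎

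**Proof of Corollary 3:** By (10) and (18), $t^\circ\sim\theta N^{2/3}$. Assumption 3 follows from (18), $v_0>0$ and $\gamma>1/2$. Also
$$(n^\circ)^{\gamma+1}\sim\frac{v_0\theta^{\gamma-3}}{\gamma b_0c_0}N^{(2\gamma-3)/3}.$$
Proposition 2 gives the inner sample size and the case $\gamma>3/2$. It also shows that $n^*$ is bounded otherwise. For each fixed $n$, (4) and (27) give
$$\frac{(t^\circ)^2}2\{\mathrm{MSE}(t^*,n)-K\}\sim b_0c_0\theta^{3-\gamma}N^{1-2\gamma/3}n^\gamma+\frac{v_0}{n-1}.$$
Comparing finitely many values of $n$ proves the other two cases. ∎

**Proof of Corollary 4:** Take $b_0=B(x_0)$ and $c_0=C(x_0)$. By Lemma 3, the conditions in part 2 of Assumption 3 hold uniformly in $t\ge1$. Put
$$a_1=\max\{N^{1/3},(kN)^{\nu/(3\nu+d)}\},\qquad a_2=N^{\gamma/(\gamma+1)}.$$
If $k\ge N^{d/(3\nu)}$, then $kN=a_1^{3+d/\nu}$ and $h^{2\nu}\le a_1^{-2}$. For such $k$, Lemma 3 gives
$$m(N/a)\lesssim a^{-2}\qquad\text{whenever }1\le a\le N\text{ and }a\lesssim a_1.\tag{28}$$
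By passing to subsequences, it suffices to treat two cases.

*Case $a_1=o(a_2)$.* By Lemma 3,
$$a_1^2\,S(N/a_1)\asymp\min\Big\{a_1^3/N,\ \big(a_1^{3\nu+d}(kN)^{-\nu}\big)^{2/(2\nu+d)}\Big\}=1.$$
So $S(t)/t^2\asymp N^{-2}$ both at $t=N/a_1$ and at $t=t^\circ$. Since $S(t)/t$ is nonincreasing, $t^\circ\asymp N/a_1$.

Hence $n^\circ_{\rm in}\asymp a_1\to\infty$ and $n_{\rm in}^\circ/(t^\circ)^\gamma\asymp(a_1/a_2)^{\gamma+1}\to0$. Proposition 2 gives the allocation. Together with (28), it gives the order of the minimal MSE when $k\ge N^{d/(3\nu)}$.

*Case $a_1\gtrsim a_2$.* Since $\gamma>1/2$, we have $N^{1/3}=o(a_2)$, so $k\ge N^{d/(3\nu)}$ for large $N$. Take $n=6$ and $n_{\rm in}=a_2$. Then $|\mu|+\rho\lesssim a_2^{-1}$, and $\Delta\lesssim m\lesssim a_2^{-2}$ by Lemma 1 and (28). By (6), the minimal MSE is $O(a_2^{-2})$.

On the other hand, (7) shows that every allocation satisfies
$$\mathrm{MSE}\gtrsim(n_{\rm in}^{-1}+n_{\rm out}^{-\gamma})^2.$$
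Therefore $n^*_{\rm in}\gtrsim a_2$ and $n^*_{\rm out}\gtrsim a_2^{1/\gamma}=N/a_2$. The budget constraint forces $n^*\asymp1$ and $n_{\rm in}^*\asymp a_2$, so the minimal MSE is of order $a_2^{-2}$.

Finally, $V(t^*)\le m(t^*)\lesssim a_2^{-2}$ and $n^*_{\rm in}(t^*)^\gamma\asymp a_2^2$. The stated expression for $n^*$ is thus also of order one. ∎
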